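\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]

\title{A Short Proof of the Convergence Rate of\\ Explicit Stabilised Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the convergence theorem of
Eftekhari, Vandereycken, Vilmart and Zygalakis for the partitioned Runge--Kutta
Chebyshev descent method (PRKCD). The proof rests on one observation. If a map is
$\rho$-Lipschitz and multiplies the norm of the gradient by at most $\rho$, then it
multiplies the error in function value by at most $\rho^2$. This is seen by applying
the map to a trajectory of the gradient flow. The theorem follows with its original
constants, including the passage from distances to function values that the original
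proof leaves out. The same observation gives the sharp rate of gradient descent in
function value, without interpolation inequalities or sums of squares.

\medskip\noindent\textbf{Keywords} Runge--Kutta methods $\cdot$ Strongly convex
optimisation $\cdot$ Gradient flow

\noindent\textbf{Mathematics Subject Classification} 90C25 $\cdot$ 65L20
\end{abstract}

\section{Introduction}

Many algorithms for the problem
\begin{equation}\label{eq:main}
\min_{x\in\mathbb{R}^d} f(x)
\end{equation}
are discretisations of the \emph{gradient flow}
\begin{equation}\label{eq:flow}
x'(t)=-\nabla f(x(t)),\qquad x(0)=x_0 .
\end{equation}
Throughout, $f$ is $\ell$-strongly convex with a Lipschitz gradient, $x_*$ is its
minimiser, and $\|\cdot\|$ is the Euclidean norm or the induced matrix norm. The flow
then exists for all $t\ge0$. It tends to $x_*$, because
$\frac{d}{dt}\|x-x_*\|^2\le-2\ell\|x-x_*\|^2$. Integrating $\frac{d}{dt}f(x(t))$
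therefore gives
\begin{equation}\label{eq:energy}
f(x_0)-f(x_*)=\int_0^\infty\|\nabla f(x(t))\|^2\,dt .
\end{equation}

The explicit Euler discretisation of \eqref{eq:flow} is gradient descent (GD).
Eftekhari, Vandereycken, Vilmart and Zygalakis \cite{EVVZ} used an explicit
stabilised integrator instead, and obtained the \emph{Runge--Kutta Chebyshev descent}
method (RKCD) and a partitioned variant (PRKCD). Their main result
\cite[Proposition~3]{EVVZ} states that the accelerated decay of $f(x_n)-f(x_*)$ for
quadratic functions persists, at every step of PRKCD, under a smooth convex
perturbation.

\paragraph{Contributions.}
We prove this result at full strength from \eqref{eq:energy}. The idea is to apply one
step of the method to every point of the trajectory $x(t)$. This produces a path from
the next iterate to $x_*$. Along the new path, the speed and the norm of the gradient
are each at most $\rho$ times what they were, for an explicit $\rho$. The drop in $f$
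is therefore at most $\rho^2$ times \eqref{eq:energy}. We also reduce the required
estimate on Chebyshev polynomials to one logarithmic derivative.

The argument printed in \cite{EVVZ} ends with a bound on $\|x_{n+1}-x_*\|$, whereas
the statement concerns function values. Obtaining the same rate for function values
is a recognised difficulty even for GD. It was achieved by de Klerk, Glineur and
Taylor \cite{KGT} for the optimal step size, and by Taylor, Hendrickx and Glineur
\cite{THG} for all stable step sizes, with certificates found by semidefinite
programming. Uschmajew and Vandereycken \cite{UV} transferred that rate to
preconditioned methods by changing the inner product. The simplest proof of the GD
rate that we know is the recent one of Berg Thomsen et al.\ \cite[Theorem~1]{BUGDT},
which uses three interpolation inequalities and one residual square. None of these
tools is needed here.

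The idea of comparing two functions through the norms of their gradients is not new.
It appears for convex functions, together with gradient flows, in \cite{BCD,PSV}, and
for slopes in metric spaces in \cite{DS}. What we add is to apply it to $\rho^2f$ and
to $f$ composed with one step of the method. We have not seen this use elsewhere, and
we prove the comparison directly.

Section~\ref{sec:method} recalls the algorithms. Section~\ref{sec:quad} treats
quadratic functions, and Section~\ref{sec:pert} states the main result and compares
its proof with earlier arguments. Two examples follow in Section~\ref{sec:ex}. The
proofs are in the appendix.

\section{Explicit stabilised gradient descent}\label{sec:method}

The Chebyshev polynomials are given by $T_0=1$, $T_1(z)=z$ and
$T_j(z)=2zT_{j-1}(z)-T_{j-2}(z)$. They satisfy $T_j(\cos\theta)=\cos(j\theta)$ for
all complex $\theta$. Fix $0<\ell<L$ and a damping parameter $\eta>0$, and let
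$\kappa=L/\ell$. The parameters chosen in \cite{EVVZ} are\footnote{For $\kappa=1$
this rule gives $s=0$ and defines no method. The proof of
Proposition~\ref{prp:main} works for every integer $s\ge1$ with
$2s^2\ge(\kappa-1)\eta$, so it covers $\kappa=1$ with any number of stages.}
\begin{equation}\label{eq:par}
s=\Bigl\lceil\sqrt{(\kappa-1)\eta/2}\Bigr\rceil,\qquad
\omega_0=1+\frac{\eta}{s^2},\qquad
\omega_1=\frac{T_s(\omega_0)}{T_s'(\omega_0)},\qquad
h=\frac{\omega_0-1}{\omega_1\ell},
\end{equation}
and the rates are expressed through $\alpha_s(\eta)=1/T_s(\omega_0)\in(0,1)$.
Algorithm~\ref{alg} describes both methods. PRKCD applies to
$f(x)=\frac12x^TAx+g(x)$, and keeps $\nabla g$ frozen during the $s$ stages.

\begin{algorithm}[ht]
\caption{One step of RKCD or PRKCD \cite{EVVZ} for problem \eqref{eq:main}}\label{alg}
\textbf{Input:} The iterate $x_n$ and the parameters \eqref{eq:par}.

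\textbf{Body:} Let $v(x)=\nabla f(x)$ for RKCD, and $v(x)=Ax+\nabla g(x_n)$ for PRKCD.
\begin{itemize}
\item Start from $x_n^0=x_n$ and $x_n^1=x_n-h(\omega_1/\omega_0)\,v(x_n)$.
\item For $j=2,\dots,s$, compute
\begin{gather*}
x_n^j=\nu_jx_n^{j-1}-(\nu_j-1)x_n^{j-2}-\mu_jh\,v(x_n^{j-1}),\\
\mu_j=\frac{2\omega_1T_{j-1}(\omega_0)}{T_j(\omega_0)},\qquad
\nu_j=\frac{2\omega_0T_{j-1}(\omega_0)}{T_j(\omega_0)}.
\end{gather*}
\end{itemize}
\textbf{Output:} The iterate $x_{n+1}=x_n^s$.
\end{algorithm}

\section{Strongly convex quadratic functions}\label{sec:quad}

Let $f(x)=\frac12x^TAx-b^Tx$, where $A$ is symmetric with eigenvalues in $[\ell,L]$.
Here $\nabla g=-b$ is constant, so RKCD and PRKCD coincide. The case $\beta=0$ of
Proposition~\ref{prp:main} below gives
\[
f(x_{n+1})-f(x_*)\le\alpha_s(\eta)^2\,\bigl(f(x_n)-f(x_*)\bigr).
\]
The \emph{effective} rate, per gradient evaluation, is thus
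$c_{rkcd}(\kappa)=\alpha_s(\eta)^{2/s}$. For large damping it tends to the rate of
the conjugate gradient method.

\begin{prop}\label{prp:eff}
For every $\kappa>1$, the parameters \eqref{eq:par} give
\[
\lim_{\eta\to\infty}c_{rkcd}(\kappa)
=\left(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\right)^2 .
\]
\end{prop}

\noindent This is \cite[Proposition~2]{EVVZ}, where the limit is stated with a
remainder $O(\kappa^{-3/2})$ that in fact vanishes. We include it for completeness.
The calculation is the classical one for the Chebyshev iteration; see
\cite[Section~2.3]{AST}.

\section{Perturbations of a quadratic function}\label{sec:pert}

We now turn to the main result, which concerns
\begin{equation}\label{eq:comp}
f(x)=\tfrac12x^TAx+g(x).
\end{equation}

\begin{prop}\label{prp:main}
In \eqref{eq:comp}, let $A$ be symmetric with eigenvalues in $[\ell,L]$, and let $g$
be convex with a $\beta$-Lipschitz gradient, $\beta\ge0$. Then every step of PRKCD
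with the parameters \eqref{eq:par} satisfies
\begin{equation}\label{eq:rate}
f(x_{n+1})-f(x_*)\le\rho^2\,\bigl(f(x_n)-f(x_*)\bigr),\qquad
\rho=\alpha_s(\eta)+h\beta .
\end{equation}
In particular, if $\gamma>0$ and $\beta<C(\eta)\gamma\ell$ with
$C(\eta)=\omega_1\alpha_s(\eta)/(\omega_0-1)$, then
\begin{equation}\label{eq:orig}
f(x_{n+1})-f(x_*)\le(1+\gamma)^2\alpha_s(\eta)^2\,\bigl(f(x_n)-f(x_*)\bigr).
\end{equation}
\end{prop}

\noindent The second assertion is \cite[Proposition~3]{EVVZ}. As in that statement,
$g$ need not be twice differentiable, and the factor need not be smaller than one.

\paragraph{Comparison with earlier arguments.}
As in \cite{EVVZ}, our proof starts by writing the step as $x\mapsto x-P\nabla f(x)$
for a matrix $P$ with $\|P\|\le h$, and deduces that distances are multiplied by at
most $\rho$. The bound on $P$ is obtained there from the mean value theorem and two
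cases, one using Rolle's theorem and the other a trigonometric inequality.
Lemma~\ref{lem:cheb} does this in one display.

The proof in \cite{EVVZ} does not go beyond distances, and the usual conversion to
function values loses a factor $(L+\beta)/\ell$ in \eqref{eq:orig}. The shortest
completion we can assemble from the literature, for $\rho\le1$, has four steps:
\begin{enumerate}
\item Pass to the inner product defined by $P^{-1}$, as in \cite{UV}, and compute the
new convexity and smoothness constants of $f$.
\item Establish the interpolation inequality for smooth strongly convex functions.
\item Add three instances of it, with weights $\rho$, $\rho(1-\rho)$ and $1-\rho$
\cite{THG}.
\item Verify that the remaining quadratic form is a square \cite{BUGDT}.
\end{enumerate}
These are replaced here by the identity \eqref{eq:grad} and the single integral
\eqref{eq:int}, both in the original norm and valid for every $\rho$.

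\section{Examples}\label{sec:ex}

The key step, Lemma~\ref{lem:key}, concerns a map $G$ with the two properties
\begin{equation}\label{eq:two}
\|G(x)-G(y)\|\le\rho\|x-y\|,\qquad
\|\nabla f(G(x))\|\le\rho\|\nabla f(x)\|\qquad(x,y\in\mathbb{R}^d).
\end{equation}
The following examples illustrate them and are not used in the proofs.

\paragraph{A contraction that increases $f$:}
Let $f(u,w)=\frac12(u^2+\kappa w^2)$ and $G(u,w)=\rho\,(w,u)$ on $\mathbb{R}^2$. This
map is $\rho$-Lipschitz and fixes the minimiser, but
$f(G(1,0))=\kappa\rho^2f(1,0)$. A bound on distances alone therefore cannot give
\eqref{eq:rate}.

\paragraph{Gradient descent:}
Let $\nabla f$ be $L$-Lipschitz and $G(x)=x-\tau\nabla f(x)$ with $\tau>0$. It is
classical that $G$ is $\rho$-Lipschitz with $\rho=\max\{|1-\tau\ell|,|1-\tau L|\}$.
(For $f\in C^2$, the Jacobian of $G$ is symmetric with eigenvalues in
$[1-\tau L,1-\tau\ell]$. The general case follows by mollifying $f$.) The second
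property is then automatic:
\[
\tau\|\nabla f(G(x))\|=\|G(x)-G(G(x))\|\le\rho\|x-G(x)\|=\rho\tau\|\nabla f(x)\|.
\]
Lemma~\ref{lem:key} gives $f(G(x))-f(x_*)\le\rho^2(f(x)-f(x_*))$, which is the sharp
rate for GD proved in \cite{THG,BUGDT}.

\section{Conclusion}

The rate of PRKCD in function value is the product of its rate for distances and its
rate for gradients, and each of these comes from a triangle inequality. The step that
multiplies them uses nothing about the method except \eqref{eq:two}, so it may be
useful for other discretisations of the gradient flow. We have not addressed the
question, raised in \cite{EVVZ}, of how RKCD behaves on general smooth strongly convex
functions.

\appendix
\section{Proof of the main results}

\begin{proof}[Proof of Proposition~\ref{prp:eff}]
Write $\omega_0=\cosh\theta$ with $\theta>0$. Then $T_s(\omega_0)=\cosh(s\theta)$
lies between $\frac12e^{s\theta}$ and $e^{s\theta}$, so
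$e^{-2\theta}\le c_{rkcd}(\kappa)\le4^{1/s}e^{-2\theta}$. As $\eta\to\infty$,
\eqref{eq:par} gives $s\to\infty$ and $\omega_0\to(\kappa+1)/(\kappa-1)$. Hence
$e^{-\theta}=\omega_0-\sqrt{\omega_0^2-1}\to(\sqrt\kappa-1)/(\sqrt\kappa+1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prp:main}]
Write $\alpha=\alpha_s(\eta)$ and define
\[
X=\omega_0I-\omega_1hA,\qquad R=\alpha T_s(X),\qquad P=(I-R)A^{-1}.
\]
These matrices are symmetric and commute with $A$. To an eigenvalue $\lambda$ of $A$
corresponds the eigenvalue
$\xi=\omega_0-\omega_1h\lambda=1-(\lambda/\ell-1)\eta/s^2$ of $X$, which lies in
$[-1,1]$ by the choice of $s$. The corresponding eigenvalues of $R$ and $P$ are
\[
\alpha T_s(\xi)\qquad\text{and}\qquad
\frac{1-\alpha T_s(\xi)}{\lambda}
=h\,\frac{T_s(\omega_0)-T_s(\xi)}{(\omega_0-\xi)\,T_s'(\omega_0)} .
\]
Thus $\|R\|\le\alpha$, and Lemma~\ref{lem:cheb} below gives $\|P\|\le h$.

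In Algorithm~\ref{alg} we have $v(x)=A(x-\bar x)$ with $\bar x=-A^{-1}\nabla g(x_n)$.
Since $\nu_j-1=T_{j-2}(\omega_0)/T_j(\omega_0)$, the vectors
$e_j=T_j(\omega_0)(x_n^j-\bar x)$ satisfy $e_1=Xe_0$ and $e_j=2Xe_{j-1}-e_{j-2}$.
Hence $e_s=T_s(X)e_0$, that is, $x_{n+1}-\bar x=R(x_n-\bar x)$. In other words,
$x_{n+1}=G(x_n)$ with
\[
G(x)=Rx-P\nabla g(x)=x-P\nabla f(x).
\]
The first expression for $G$, and the second together with $AP=I-R$, give respectively
\begin{align}
G(x)-G(y)&=R(x-y)-P\bigl(\nabla g(x)-\nabla g(y)\bigr),\label{eq:dist}\\
\nabla f(G(x))&=R\,\nabla f(x)+\nabla g\bigl(x-P\nabla f(x)\bigr)-\nabla g(x).
\label{eq:grad}
\end{align}
Taking norms in \eqref{eq:dist} and \eqref{eq:grad} yields \eqref{eq:two} with
$\rho=\alpha+h\beta$. As $f$ is $\ell$-strongly convex with a Lipschitz gradient,
Lemma~\ref{lem:key} below gives \eqref{eq:rate}. Finally, $C(\eta)\ell=\alpha/h$, so
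$\beta<C(\eta)\gamma\ell$ means $\rho<(1+\gamma)\alpha$. This gives \eqref{eq:orig}.
\end{proof}

\begin{lemma}\label{lem:key}
Let $f$ be strongly convex with a Lipschitz gradient, and let
$G\colon\mathbb{R}^d\to\mathbb{R}^d$ satisfy \eqref{eq:two}. Then
$f(G(x_0))-f(x_*)\le\rho^2(f(x_0)-f(x_*))$ for every $x_0\in\mathbb{R}^d$.
\end{lemma}

\begin{proof}
Let $x(t)$ solve \eqref{eq:flow} and put $y(t)=G(x(t))$. The second inequality in
\eqref{eq:two} forces $G(x_*)=x_*$, so $y(t)\to x_*$. The functions $y$ and $f\circ y$
are locally Lipschitz, hence absolutely continuous on bounded intervals. By
\eqref{eq:two}, both $\|y'(t)\|$ and $\|\nabla f(y(t))\|$ are at most
$\rho\|\nabla f(x(t))\|$ for almost every $t$. With \eqref{eq:energy}, we obtain
\begin{equation}\label{eq:int}
\begin{aligned}
f(G(x_0))-f(x_*)&=-\int_0^\infty\nabla f(y(t))^Ty'(t)\,dt\\
&\le\rho^2\int_0^\infty\|\nabla f(x(t))\|^2\,dt
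=\rho^2\bigl(f(x_0)-f(x_*)\bigr),
\end{aligned}
\end{equation}
as claimed.
\end{proof}

\begin{lemma}\label{lem:cheb}
If $s\ge1$ and $-1\le\xi\le1<\omega_0$, then
$0<T_s(\omega_0)-T_s(\xi)\le(\omega_0-\xi)\,T_s'(\omega_0)$.
\end{lemma}

\begin{proof}
The first inequality holds because $|T_s(\xi)|\le1<T_s(\omega_0)$. Let
$\xi_1=\xi,\xi_2,\dots,\xi_s$ be the complex roots of $T_s-T_s(\xi)$, with
multiplicity. They all lie in $[-1,1]$: if $\xi_k=\cos\theta$ with
$\theta\in\mathbb{C}$, then $\cos(s\theta)\in[-1,1]$, so $\theta$ is real. The
logarithmic derivative at $\omega_0$ is therefore
\[
\frac{T_s'(\omega_0)}{T_s(\omega_0)-T_s(\xi)}
=\sum_{k=1}^s\frac1{\omega_0-\xi_k}\ge\frac1{\omega_0-\xi}.\qedhere
\]
\end{proof}

\begin{thebibliography}{9}

\bibitem{BUGDT}
D.~Berg Thomsen, M.~Upadhyaya, B.~Goujaud, A.~Dieuleveut, and A.~Taylor.
Finding simple proofs for first-order optimization.
\emph{arXiv:2607.08753}, 2026.

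\bibitem{BCD}
T.~Z. Boulmezaoud, P.~Cieutat, and A.~Daniilidis.
Gradient flows, second-order gradient systems and convexity.
\emph{SIAM J. Optim.}, 28(3):2049--2066, 2018.

\bibitem{DS}
A.~Daniilidis and D.~Salas.
A determination theorem in terms of the metric slope.
\emph{Proc. Amer. Math. Soc.}, 150(10):4325--4333, 2022.

\bibitem{AST}
A.~d'Aspremont, D.~Scieur, and A.~Taylor.
Acceleration methods.
\emph{arXiv:2101.09545}, 2021.

\bibitem{KGT}
E.~de Klerk, F.~Glineur, and A.~B. Taylor.
On the worst-case complexity of the gradient method with exact line search for smooth
strongly convex functions.
\emph{Optim. Lett.}, 11(7):1185--1199, 2017.

\bibitem{EVVZ}
A.~Eftekhari, B.~Vandereycken, G.~Vilmart, and K.~C. Zygalakis.
Explicit stabilised gradient descent for faster strongly convex optimisation.
\emph{BIT Numer. Math.}, 61:119--139, 2021. arXiv:1805.07199.

\bibitem{PSV}
P.~P\'erez-Aros, D.~Salas, and E.~Vilches.
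Determination of convex functions via subgradients of minimal norm.
\emph{Math. Program.}, 190:561--583, 2021.

\bibitem{THG}
A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur.
Exact worst-case convergence rates of the proximal gradient method for composite
convex minimization.
\emph{J. Optim. Theory Appl.}, 178(2):455--476, 2018.

\bibitem{UV}
A.~Uschmajew and B.~Vandereycken.
A note on the optimal convergence rate of descent methods with fixed step sizes for
smooth strongly convex functions.
\emph{arXiv:2106.08020}, 2021.

\end{thebibliography}
\end{document}
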